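\documentclass[a4paper]{amsart}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{rem}[teo]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}

\title[Rotated symmetries and the unitary Brownian motion]{A comparison principle and the spectral distance between rotated symmetries and the unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R,S$ be $N\times N$ self-adjoint symmetries with normalized traces $\alpha,\beta$, and let $(U_t)_{t\geq0}$ be a unitary Brownian motion. Demni and Hamdi wrote the moments of $RU_tSU_t^{\star}$ as those of $RSU_{2t}$ plus correction terms. We determine how close the two mean spectral measures are. Unless both traces vanish, their Kuiper distance is exactly $\gamma=(|\alpha|+|\beta|)/2$, for every size, every time $t>0$ and every relative position of $R$ and $S$. When both traces vanish it is at most $1/N$. At each fixed $t>0$ this order is attained by suitable pairs, and the total variation distance can be larger by a factor of order $\log N$. The Wasserstein distance is $O(\gamma^{3/2}+1/N)$, and an example shows that the exponent $3/2$ is optimal. The upper bounds follow from a comparison principle for Jacobi particle systems with different parameters and different numbers of particles.
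\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The principal angles between a fixed subspace of $\mathbb{C}^N$ and a uniformly distributed one are described by the Jacobi unitary ensemble (\cite{Col}). If the second subspace is instead moved by a Brownian motion $(U_t)_{t\geq0}$ on the unitary group, one obtains the Hermitian Jacobi process (\cite{Dou,DD}). Its large-size limit is the free Jacobi process (\cite{Dem,CK}), the simplest case of Voiculescu's liberation (\cite{Voi}). In terms of the self-adjoint symmetries $R,S$ attached to the two subspaces, the angles are read off the spectrum of
\begin{equation*}
A_t:=RU_tSU_t^{\star},\quad t\geq0.
\end{equation*}
When $R$ and $S$ are traceless, $A_t$ has the same large-$N$ spectral distribution as
\begin{equation*}
W_t:=RSU_{2t},\quad t\geq 0.
\end{equation*}
This was proved in \cite{DHH} for $R=S$ and in \cite{IU,Ham} for any relative position, and a non-compact analogue appears in \cite{ADG}. For other traces, the limiting distribution of $A_t$ has been described through characteristic curves (\cite{Ham,DH2}). It has atoms, whereas that of $W_t$ has none for $t>0$ (\cite{Zho}).

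The two processes were compared at finite size by Demni and Hamdi (\cite{DH}). Write $\tr=\Tr/N$ and
\begin{equation*}
\alpha:=\tr(R),\quad \beta:=\tr(S),\quad F_n(t):=\E\tr(A_t^n),\quad \nu_n(2t):=\E\tr(W_t^n).
\end{equation*}
Their Theorem 1.2 expresses $F_n(t)-\nu_n(2t)$ by integrals along a unitary bridge from $W_t$ to $A_t$. The formula is exact, but it does not tell how large the difference is. The purpose of this paper is to answer that question by upper bounds and matching lower bounds.

Let $\mu_t$ and $\omega_t$ be the mean spectral measures of $A_t$ and $W_t$, whose moments are $F_n(t)$ and $\nu_n(2t)$. We use the Kuiper distance, which is the circular form of the Kolmogorov distance, and the Wasserstein distance:
\begin{equation*}
d_K(\mu,\omega):=\sup_{I}|\mu(I)-\omega(I)|,\qquad d_W(\mu,\omega):=\sup_f\Big|\int f\,d\mu-\int f\,d\omega\Big|.
\end{equation*}
Here $I$ runs over the arcs of the unit circle, points included, and $f$ over the $1$-Lipschitz functions for the arc length. We also set
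\begin{equation*}
\gamma:=\frac{|\alpha|+|\beta|}{2},\qquad D_t(x):=\mu_t(\re z>x)-\omega_t(\re z>x),\quad -1<x<1.
\end{equation*}
The first result is an identity which involves neither the size, nor the time, nor the relative position of the symmetries.

\begin{teo}\label{exact}
Let $R,S$ be any $N\times N$ self-adjoint symmetries and let $t>0$. If $(\alpha,\beta)\neq(0,0)$, then
\begin{equation*}
d_K(\mu_t,\omega_t)=\frac{|\alpha|+|\beta|}{2}.
\end{equation*}
If $\alpha=\beta=0$, then $d_K(\mu_t,\omega_t)\leq1/N$. In all cases,
\begin{equation}\label{twosided}
-\max\Big(\frac{|\alpha-\beta|}{2},\frac1N\Big)\leq D_t(x)\leq\max\Big(\frac{|\alpha+\beta|}{2},\frac1N\Big),\quad -1<x<1.
\end{equation}
\end{teo}

Since $\mu_t$ has an atom of mass at least $\gamma$, every atomless measure is at Kuiper distance at least $\gamma$ from it. So when $\gamma>0$, the measure $\omega_t$ is a best atomless approximation of $\mu_t$. In particular, no other starting point and no other positive time for the Brownian motion can do better.

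The second result shows that smoother statistics feel the traces only at a higher order.

\begin{teo}\label{wass}
For any $N\times N$ self-adjoint symmetries $R,S$, any $t\geq0$ and any $n\geq1$,
\begin{equation}\label{second}
\frac{|F_n(t)-\nu_n(2t)|}{n^2}\leq\int_{-1}^1|D_t(x)|\,dx\leq(1-e^{-t})\Big(\frac{\alpha^2+\beta^2}{2}+\frac1N\Big),
\end{equation}
and
\begin{equation}\label{threehalves}
d_W(\mu_t,\omega_t)\leq\pi\sqrt{1-e^{-t}}\,\Big(\gamma^{3/2}+\frac1N\Big).
\end{equation}
\end{teo}

The coefficient of $\alpha^2+\beta^2$ in \eqref{second} cannot be lowered (Remark \ref{slope}). We do not claim that the remainders $1/N$ in Theorem \ref{wass} are optimal. The last result provides the remaining lower bounds.

\begin{teo}\label{lower}
\begin{enumerate}
\item Let $0<g\leq1$. There are pairs of $N\times N$ symmetries with $\alpha=\beta\to g$ as $N\to\infty$ such that, for every $0<t\leq1$,
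\begin{equation*}
\liminf_{N\to\infty}d_W(\mu_t,\omega_t)\geq\frac{\sqrt t}{10}\,g^{3/2}.
\end{equation*}
\item For every $t>0$ there is a constant $c(t)$ such that, for every even $N$,
\begin{equation*}
\sup N\,d_K(\mu_t,\omega_t)\geq\frac{2}{\pi^2}-\frac{c(t)}{N},\qquad \sup N\,|F_N(t)-\nu_N(2t)|\geq\frac{\log N}{\pi}-c(t),
\end{equation*}
where the suprema are over all pairs of traceless $N\times N$ symmetries.
\end{enumerate}
\end{teo}

For traceless symmetries, the correction term of \cite{DH} consists of covariances of normalized traces, which suggests an error of order $N^{-2}$. By Theorems \ref{exact} and \ref{lower}, the worst-case Kuiper distance has order exactly $1/N$. Moreover, the bound $O(1/N)$ fails for the $N$-th moment, hence for the total variation distance.

In the large-$N$ limit, one may change $R$ and $S$ on joint eigenspaces so as to make them traceless without changing $RS$. A rank inequality and \cite{IU} then give $d_K\leq\max(|\alpha|,|\beta|)$. This can be twice the true value, says nothing at finite size, and is only of first order for $d_W$. We know of no sharper earlier estimate.

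Our main tool is a maximum principle for the counting functions of Jacobi particle systems, in which the parameters are counted as particles frozen at the endpoints (Proposition \ref{comparison}). It builds on known ideas. Order preservation for two Dyson systems of the same size is classical (\cite[Section 4.3]{AGZ}), and the use of Tanaka's formula with an antisymmetric interaction follows \cite{GM}. To reach $W_t$, we use a formula for one-point functions of the kind found in \cite{Kat}, and we separate even from odd functions as Rains and Forrester did for Haar unitary matrices (\cite{Rai,For}, see also \cite{BF}).

Section 2 collects the facts we need on the unitary Brownian motion and on Jacobi systems. In Section 3 we express $\mu_t$ and $\omega_t$ through such systems and prove the comparison principle. Theorems \ref{exact} and \ref{wass} and their free versions are proved in Section 4. Section 5 contains the examples which prove Theorem \ref{lower}. The dependence on $N$ is not shown in the notation.

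\section{Reminder: unitary Brownian motion and Jacobi particle systems}

\subsection{Brownian motion in $\mathbb{U}_N$}
We keep the normalization of \cite{DH,Lev}:
\begin{equation*}
dU_t=U_t\,dX_t-\frac12U_t\,dt,\quad U_0=I,\qquad dX_t\otimes dX_t=-\frac1N[(12)]\,dt,
\end{equation*}
where $X$ is a skew-Hermitian Brownian motion and $[(12)]=\sum_{k,l}E_{k,l}\otimes E_{l,k}$ is the flip. The law of $U_t$ is invariant under unitary conjugation, inversion and complex conjugation. For $t>0$ it has a density with respect to the Haar measure.

The irreducible characters are indexed by $k_1>\dots>k_N$ in $\frac{N-1}{2}+\mathbb{Z}$. If $M$ is unitary with eigenvalues $e^{i\phi_j}$ and $k^0_l:=\frac{N+1}{2}-l$, then
\begin{equation}\label{character}
\chi_k(M)=\frac{\det(e^{ik_l\phi_j})}{\det(e^{ik^0_l\phi_j})},\qquad \E\chi_k(MU_{2t})=e^{-t(|k|^2-|k^0|^2)/N}\chi_k(M).
\end{equation}
In particular, $\omega_t$ depends only on the spectrum of $RS$.

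Since $A_t^{\star}=RA_tR$, the spectra of $A_t$ and of $RS=A_0$ are invariant under complex conjugation. Hence so are $\mu_t$ and $\omega_t$, and this gives
\begin{equation}\label{distances}
\begin{gathered}
d_K(\mu_t,\omega_t)=\sup|D_t|,\qquad d_W(\mu_t,\omega_t)\leq\int_0^\pi|D_t(\cos\phi)|\,d\phi,\\
F_n(t)-\nu_n(2t)=\int_{-1}^1T_n'(x)D_t(x)\,dx,
\end{gathered}
\end{equation}
where $T_n(\cos\phi)=\cos n\phi$. Indeed, the odd function equal to $D_t(\cos\phi)/2$ on $(0,\pi)$ is a periodic primitive of $\mu_t-\omega_t$. An arc whose endpoints avoid $\pm1$ and the atoms therefore has signed mass at most $\sup|D_t|$ in absolute value. Other arcs follow by approximation, and the reverse inequality is clear. The other two relations follow by replacing the test function with its even part and integrating by parts.

\subsection{Jacobi particle systems}
The integer $N$ is fixed. A \emph{system} $(a,b;y)$ consists of real numbers $a,b\geq-1/2$ and of a point $y=(y_1,\dots,y_m)$, $m\geq0$, such that
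\begin{equation}\label{charge}
1\geq y_1\geq\dots\geq y_m\geq-1,\qquad 2m+a+b=N.
\end{equation}
Let $\Delta:=\prod_{j<k}(y_j-y_k)$ and
\begin{equation*}
\ell_{a,b}:=\frac1N\big[(1-x^2)\partial_x^2+(b-a-(a+b+2)x)\partial_x\big].
\end{equation*}
Write $\ell^{(j)}_{a,b}$ for this operator acting on $y_j$. The sum $\sum_j\ell_{a,b}^{(j)}$ preserves antisymmetric polynomials and does not raise degrees, so it maps $\Delta$ to $-c\Delta$ for some constant $c$. Set
\begin{equation}\label{generator}
L:=\Delta^{-1}\Big(\sum_j\ell^{(j)}_{a,b}+c\Big)\Delta
=\frac1N\sum_j\Big[(1-y_j^2)\partial_j^2+\Big(b-a-Ny_j+2\sum_{k\neq j}\kappa(y_j,y_k)\Big)\partial_j\Big],
\end{equation}
where $\kappa(u,v):=(1-uv)/(u-v)$. The second equality uses \eqref{charge} and $(1-u^2)/(u-v)=\kappa(u,v)-u$. The operator $L$ preserves the symmetric polynomials of degree at most any given integer, so $e^{tL}$ is well defined on them.

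When the $y_j$ are distinct, the equation
\begin{equation}\label{SDE}
dy_j=\sqrt{\frac2N(1-y_j^2)}\,dB_j+\Big[\frac{b-a}{N}-y_j+\frac2N\sum_{k\neq j}\kappa(y_j,y_k)\Big]dt,\quad 1\leq j\leq m,
\end{equation}
has a weak solution started at $y$ which stays in $[-1,1]^m$ and never collides. This is the usual Doob transform (\cite{Dou}). One runs $m$ independent diffusions $\xi_j$ on $[-1,1]$ with generator $\ell_{a,b}$, and changes the measure by the nonnegative martingale $e^{ct}\Delta(\xi_t)/\Delta(y)$, stopped when it vanishes. Under the new measure it never vanishes, and Girsanov's theorem gives \eqref{SDE}.

For a polynomial $f$, put $\hat f(y):=\sum_jf(y_j)$. By It\^o's formula, the measure $\rho_t:=\E\sum_j\delta_{y_j(t)}$ satisfies
\begin{equation}\label{rho}
\int f\,d\rho_t=(e^{tL}\hat f)(y).
\end{equation}
The right-hand side is a polynomial in $y$. Thus \eqref{rho} defines, for every system, a positive measure of mass $m$ on $[-1,1]$ which is weakly continuous in $y$. The \emph{counting function} of the system is the right-continuous function
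\begin{equation*}
C_t(x):=a+2\rho_t((x,1]),\quad -1<x<1.
\end{equation*}
We have $\int_{-1}^1C_t=N+a-b+2\int x\,\rho_t(dx)$ and $L(\sum y_j)=m(b-a)/N-\sum y_j$. Solving the resulting linear equation yields
\begin{equation}\label{area}
\int_{-1}^1C_t=e^{-t}\int_{-1}^1C_0+(1-e^{-t})\Big(N+\frac{a^2-b^2}{N}\Big).
\end{equation}

\section{Stochastic analysis of the counting functions and the comparison principle}

Denote by $\mathcal{N}(x)$ the number of eigenvalues of $RS$ with real part larger than $x$. The first lemma restates the known description of the Hermitian Jacobi process (\cite{Dou,DD}). We include a proof which covers all ranks and initial positions.

\begin{lem}\label{lemA}
The numbers $a:=N|\alpha+\beta|/2$ and $b:=N|\alpha-\beta|/2$ are integers, and $1,-1$ are eigenvalues of $A_t$ with multiplicities at least $a,b$. There is a system $(a,b;y)$ such that
\begin{equation*}
N\mu_t(\re z>x)=C_t(x),\quad t\geq0,\ -1<x<1.
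\end{equation*}
In particular $C_0=\mathcal{N}$.
\end{lem}

\begin{proof}
Replacing $(R,S)$ with $(S,R)$ or $(-R,-S)$ changes neither $\mu_t$ nor $a,b$. We may therefore assume $\alpha\leq-|\beta|$. Then $b-a=N\beta$, and $\ker(R-I)$ has dimension $m=(N-a-b)/2$. Let $Y_t$ be the compression of $S_t:=U_tSU_t^{\star}$ to this space.

By the two-subspace theorem (\cite{Hal}), $\mathbb{C}^N$ splits into the four joint eigenspaces of $(R,S_t)$, of dimensions $n_{\pm\pm}$, and invariant planes on which both symmetries are traceless. Each plane contributes a pair $e^{\pm i\theta}$ to the spectrum of $A_t$ and the eigenvalue $\cos\theta$ to that of $Y_t$. Taking the traces of $R\pm S_t$ gives $n_{--}=n_{++}+a$ and $n_{-+}=n_{+-}+b$. Hence the real parts of the eigenvalues of $A_t$ are the eigenvalues of $Y_t$, each counted twice, together with $a$ copies of $1$ and $b$ copies of $-1$.

With $d\tilde X_t:=U_t\,dX_t\,U_t^{\star}$, which has the same bracket as $dX_t$, It\^o's formula gives $dS_t=[d\tilde X_t,S_t]+(\beta I-S_t)dt$. Since $S_t^2=I$, we get $dS_t\otimes dS_t=\frac2N[(12)](I-S_t\otimes S_t)dt$. After compression, $Y_t$ has drift $\beta I-Y_t$ and
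\begin{equation*}
dY_t\otimes dY_t=\frac2N[(12)](I-Y_t\otimes Y_t)\,dt.
\end{equation*}
Consequently $p_n:=\Tr(Y_t^n)$ has drift
\begin{equation}\label{drift}
n(\beta p_{n-1}-p_n)+\frac nN\sum_{i=0}^{n-2}(p_ip_{n-2-i}-p_{i+1}p_{n-1-i}),
\end{equation}
and $d\langle p_n,p_k\rangle=\frac{2nk}{N}(p_{n+k-2}-p_{n+k})dt$. On the other hand, symmetrizing the interaction in \eqref{generator} gives
\begin{equation*}
L\Big(\sum_jy_j^n\Big)=n\sum_j(\beta y_j^{n-1}-y_j^n)+\frac nN\sum_{j,k}(1-y_jy_k)\sum_{i=0}^{n-2}y_j^iy_k^{n-2-i},
\end{equation*}
where the terms $j=k$ come from the second derivatives. This equals \eqref{drift}, and the brackets agree with the second-order part of $L$.

Thus, for any symmetric polynomial $F$ evaluated at the eigenvalues of $Y_t$, we have $\frac{d}{dt}\E F=\E[LF]$. It follows that $\E\Tr f(Y_t)$ is given by \eqref{rho}, with $y$ the spectrum of $Y_0$.
\end{proof}

To treat $W_t$ we need a formula for one-point functions. Let $\mathcal{E}$ be a space of functions of one variable which is stable under multiplication by a function $f$. Let $\ell$ be an operator on $\mathcal{E}$ such that each element lies in a finite-dimensional $\ell$-stable subspace. Fix an $\ell$-stable subspace $\mathcal{V}$ with basis $g_1,\dots,g_n$, and set
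\begin{equation*}
[h_1,\dots,h_n](x):=\det(h_k(x_j)),\qquad \Delta_{\mathcal{V}}:=[g_1,\dots,g_n],\qquad c_{\mathcal{V}}:=-\Tr_{\mathcal{V}}(\ell).
\end{equation*}
If $\Delta_{\mathcal{V}}(x)\neq0$, let $\mathcal{I}_x:\mathcal{E}\to\mathcal{V}$ be the interpolation at the nodes $x_1,\dots,x_n$. Then
\begin{equation}\label{traceformula}
\frac{e^{tc_{\mathcal{V}}}}{\Delta_{\mathcal{V}}(x)}\big[(e^{t\ell})^{\otimes n}(\Delta_{\mathcal{V}}\hat f)\big](x)=\Tr_{\mathcal{V}}\big(\mathcal{I}_x\,e^{t\ell}fe^{-t\ell}\big).
\end{equation}
To see this, put $h_k=e^{-t\ell}g_k$. Then $[h_1,\dots,h_n]=e^{tc_{\mathcal{V}}}\Delta_{\mathcal{V}}$, whence
\begin{equation*}
e^{tc_{\mathcal{V}}}\Delta_{\mathcal{V}}\hat f=\sum_k[h_1,\dots,fh_k,\dots,h_n].
\end{equation*}
Applying $e^{t\ell}$ in each variable gives $\sum_k[g_1,\dots,e^{t\ell}fe^{-t\ell}g_k,\dots,g_n]$, and \eqref{traceformula} follows from Cramer's rule. When $\ell=\ell_{a,b}$ and $\mathcal{V}$ consists of the polynomials of degree less than $m$, the left-hand side of \eqref{traceformula} is \eqref{rho}.

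\begin{lem}\label{lemW}
There are two systems $(a^{\pm},b^{\pm};y^{\pm})$, with $a^+=-a^-$ and $b^+=-b^-$ in $\{-\frac12,\frac12\}$, whose counting functions satisfy
\begin{equation*}
C_0^{\pm}=\mathcal{N}\pm\frac12,\qquad N\omega_t(\re z>x)=\frac{C_t^+(x)+C_t^-(x)}{2},\quad t\geq0,\ -1<x<1.
\end{equation*}
\end{lem}

\begin{proof}
Assume first that the eigenvalues $e^{i\phi_j}$ of $RS$ are simple. Let $\mathcal{E}$ be spanned by the functions $e^{ik\phi}$, $k\in\frac{N-1}{2}+\mathbb{Z}$, and $\mathcal{V}$ by those with $|k|\leq\frac{N-1}{2}$. Take $\ell=\partial_\phi^2/N$. For a polynomial $f$, the class function $\sum_jf(\cos\phi_j)$ is a finite combination of characters. So \eqref{character} and \eqref{traceformula} give
\begin{equation*}
N\int f(\re z)\,\omega_t(dz)=\Tr_{\mathcal{V}}\big(\mathcal{I}_\phi\,e^{t\ell}f(\cos)\,e^{-t\ell}\big).
\end{equation*}
The reflection $\phi\mapsto-\phi$ commutes with $\ell$ and $f(\cos)$ and preserves $\mathcal{V}$. It also preserves $\ker\mathcal{I}_\phi$, because the nodes are symmetric modulo $2\pi$ and the zero set of an element of $\mathcal{E}$ is $2\pi$-periodic. Hence it commutes with $\mathcal{I}_\phi$, and the trace is the sum of the traces over even and over odd functions.

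The even and odd parts of $\mathcal{E}$ both have the form $w\cdot\mathbb{C}[\cos\phi]$, where
\begin{equation*}
w(\phi)=\sin^{a'+1/2}(\phi/2)\cos^{b'+1/2}(\phi/2)
\end{equation*}
and $(a',b')$ is given by the following table:
\begin{equation*}
\begin{array}{c|cc}
&\text{even functions}&\text{odd functions}\\ \hline
N\text{ even}&(-1/2,\ 1/2)&(1/2,\ -1/2)\\
N\text{ odd}&(-1/2,\ -1/2)&(1/2,\ 1/2)
\end{array}
\end{equation*}
Identify $w\cdot q(\cos\phi)$ with the polynomial $q$. The corresponding part of $\mathcal{V}$ becomes the space of polynomials of degree less than $m'=(N-a'-b')/2$. Differentiating twice shows that $\ell$ becomes $\ell_{a',b'}-(a'+b'+1)^2/(4N)$, and the constant cancels in $e^{t\ell}fe^{-t\ell}$. The map $\mathcal{I}_\phi$ becomes the Lagrange interpolation at the distinct values of $\cos\phi_j$ for which $w(\phi_j)\neq0$. There are $m'$ such values, since its kernel has codimension $m'$. Call them $y'$. By \eqref{traceformula}, each of the two traces is $\int f\,d\rho_t'$ for the system $(a',b';y')$.

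The image of $N\omega_t$ under $\re$ is therefore the sum of the two measures $\rho_t'$. As the two values of $a'$ add up to zero, $N\omega_t(\re z>x)$ is the average of the two counting functions.

If $1$ is not an eigenvalue of $RS$, the even and odd systems start from $\mathcal{N}-\frac12$ and $\mathcal{N}+\frac12$ respectively. If it is one, it is a node of the even system only, and they start from $-\frac12+2+(\mathcal{N}-1)=\mathcal{N}+\frac12$ and $\frac12+(\mathcal{N}-1)=\mathcal{N}-\frac12$. We label the systems according to these signs.

This argument applies to any simple spectrum which is invariant under conjugation. In general, keep one eigenvalue at $1$ if its multiplicity is odd, do the same at $-1$, and perturb the other eigenvalues into distinct conjugate pairs. The parameters and labels of the two systems stay fixed along the perturbation, and their starting points converge. The identity between measures passes to the limit. So does $C_0^\pm=\mathcal{N}\pm\frac12$ outside a finite set, hence everywhere by right-continuity.
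\end{proof}

We now compare two arbitrary systems $(a,b;y)$ and $(a',b';y')$. By \eqref{charge} and the definition of $C_0$,
\begin{equation}\label{parity}
C_0'(x)-C_0(x)\equiv a'-a\equiv b-b'\pmod 2.
\end{equation}

\begin{pro}\label{comparison}
Let $d\equiv a'-a\pmod 2$ satisfy $d\geq\max(0,\,a'-a,\,b-b')$. If $C_0'-C_0\leq d$ on $(-1,1)$, then $C_t'-C_t\leq d$ on $(-1,1)$ for every $t\geq0$.
\end{pro}

\begin{proof}
The numbers
\begin{equation*}
s:=\frac{d+a-a'}{2},\qquad r:=\frac{d+b'-b}{2}
\end{equation*}
are nonnegative integers, and $m'-s=m-r=:q$ by \eqref{charge}. We must show that $\rho_t'((x,1])\leq\rho_t((x,1])+s$. This is trivial if $q\leq0$, so let $q\geq1$. For two ordered configurations, the inequality $\#\{j:y_j'>x\}\leq\#\{j:y_j>x\}+s$ holds for all $x\in(-1,1)$ if and only if
\begin{equation}\label{order}
y'_{j+s}\leq y_j,\quad 1\leq j\leq q.
\end{equation}
Thus \eqref{order} holds at time zero, and it suffices to find a coupling which preserves it.

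We may assume that both starting points have distinct coordinates. Indeed, take a strictly decreasing sequence $(z_j)_{j\in\mathbb{Z}}$ in $(-1,1)$, and replace each $y_j$ and $y'_k$ with $(1-\epsilon)y_j+\epsilon z_j$ and $(1-\epsilon)y_k'+\epsilon z_{k-s}$. This preserves \eqref{order}, and the conclusion passes to the limit $\epsilon\to0$ by weak continuity and right-continuity.

Consider non-colliding solutions of the two equations \eqref{SDE} on one filtered space, with $B'_{j+s}=B_j$ for $1\leq j\leq q$. Their existence is justified at the end. Set $u_j:=y'_{j+s}-y_j$. Then $d\langle u_j\rangle\leq\frac4N|u_j|\,dt$, so the local time of $u_j$ at zero vanishes (\cite[Chapter IX, \S3]{RY}). By Tanaka's formula,
\begin{equation*}
d\sum_{j\leq q}u_j^+=\sum_{j\in J}du_j,\qquad J:=\{j\leq q:u_j>0\}.
\end{equation*}
The kernel $\kappa$ is antisymmetric, and for $u\neq v$ in $[-1,1]$ it satisfies
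\begin{equation}\label{kappa}
\kappa(u,v)-1=\frac{(1-u)(1+v)}{u-v},\qquad \partial_u\kappa=-\frac{1-v^2}{(u-v)^2}\leq0,\qquad \partial_v\kappa=\frac{1-u^2}{(u-v)^2}\geq0.
\end{equation}
The $s$ unpaired primed particles lie above $y'_{j+s}$, so each of them gives $\kappa(y'_{j+s},y_k')\leq-1$. The $r$ unpaired unprimed particles lie below $y_j$, so each of them gives $\kappa(y_j,y_k)\geq1$. Moreover
\begin{equation*}
(b'-a')-(b-a)-2s-2r=-2d\leq0.
\end{equation*}
The drift of $\sum u_j^+$ is therefore at most
\begin{equation*}
\frac2N\sum_{j\in J}\ \sum_{k\leq q,\,k\neq j}\big[\kappa(y'_{j+s},y'_{k+s})-\kappa(y_j,y_k)\big].
\end{equation*}
The terms with $k\in J$ cancel by antisymmetry. If $k\notin J$, consider the segment from $(y_j,y_k)$ to $(y'_{j+s},y'_{k+s})$. It does not meet the diagonal, its first coordinate increases, and its second does not increase. The corresponding term is nonpositive by \eqref{kappa}. Hence $\sum u_j^+$ is a nonnegative local supermartingale started at zero. It vanishes identically, which is \eqref{order}.

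Applied to two solutions of the same equation, with $d=s=r=0$, this computation proves pathwise uniqueness for \eqref{SDE}. By the Yamada--Watanabe theorem, the weak solutions of Section 2 are strong. They can thus be driven by any prescribed Brownian motions, and the coupling used above exists.
\end{proof}

\section{Proofs of the main results}

From now on $a,b,C$ are those of Lemma \ref{lemA}, and $C^\pm$ are those of Lemma \ref{lemW}. Thus
\begin{equation}\label{dictionary}
ND_t=C_t-\frac{C_t^++C_t^-}{2},\qquad \max(a,b)=N\gamma,\qquad a^2+b^2=N^2\,\frac{\alpha^2+\beta^2}{2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{exact}]
Since $C_0^\pm-C_0=\pm\frac12$, the congruences \eqref{parity} read
\begin{equation}\label{halves}
a^\pm-a\equiv b-b^\pm\equiv\pm\tfrac12\pmod 2.
\end{equation}
Note also that $a^\pm-a\leq\frac12$ and $b^\pm-b\leq\frac12$.

We first bound $C_t^\pm-C_t$. If $b\geq1$, Proposition \ref{comparison} applies with $d^\pm=b-b^\pm\geq\frac12$, and the average of $d^+$ and $d^-$ is $b$. If $b=0$, it applies with $d^+=\frac12$ and $d^-=\frac32$, whose average is $1$.

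Next we bound $C_t-C_t^\pm$, exchanging the roles of the systems. If $a\geq1$ we take $d^\pm=a-a^\pm\geq\frac12$, with average $a$. If $a=0$ we take $d^+=\frac32$ and $d^-=\frac12$. Altogether,
\begin{equation}\label{sandwich}
-\max(b,1)\leq C_t-\frac{C_t^++C_t^-}{2}\leq\max(a,1).
\end{equation}
This is \eqref{twosided}, and \eqref{distances} gives $Nd_K(\mu_t,\omega_t)\leq\max(a,b,1)$.

If $(\alpha,\beta)\neq(0,0)$, the integer $\max(a,b)$ is at least $1$, so $d_K(\mu_t,\omega_t)\leq\gamma$. Conversely, $\mu_t(\{1\})\geq a/N$ and $\mu_t(\{-1\})\geq b/N$, while $\omega_t$ has no atom because $U_{2t}$ has a density. Hence $d_K(\mu_t,\omega_t)\geq\gamma$.
\end{proof}

For the second theorem we release the frozen eigenvalues, first at $1$ and then at $-1$. Each step moves the counting function in one direction only, so \eqref{area} computes its cost in $L^1$ exactly.

\begin{proof}[Proof of Theorem \ref{wass}]
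Let $\bar a,\bar b\in\{0,1\}$ be the residues of $a,b$ modulo $2$. Adding $(a-\bar a)/2$ coordinates equal to $1$ to $y$ gives a system with parameters $(\bar a,b)$ and counting function $\tilde C$. Adding further $(b-\bar b)/2$ coordinates equal to $-1$ gives a system with parameters $(\bar a,\bar b)$ and counting function $\bar C$. We have $\tilde C_0=\bar C_0=\mathcal{N}$. Write $ND_t=G_1-G_2+G_0$, where
\begin{equation*}
G_1:=C_t-\tilde C_t,\qquad G_2:=\bar C_t-\tilde C_t,\qquad G_0:=\bar C_t-\frac{C_t^++C_t^-}{2}.
\end{equation*}
Proposition \ref{comparison}, used in both directions, and \eqref{area} give
\begin{align*}
0\leq G_1\leq a-\bar a,&\qquad \int_{-1}^1G_1=(1-e^{-t})\frac{a^2-\bar a^2}{N},\\
0\leq G_2\leq b-\bar b,&\qquad \int_{-1}^1G_2=(1-e^{-t})\frac{b^2-\bar b^2}{N}.
\end{align*}

The proofs of \eqref{halves} and \eqref{sandwich} apply to any system with nonnegative integer parameters and initial counting function $\mathcal{N}$. Hence $|G_0|\leq1$. Moreover $\bar b-b^+$ and $\bar a-a^-$ are congruent to $\frac12$ modulo $2$ and are at most $\frac32$, so they are at most $\frac12$. Proposition \ref{comparison} with $d=\frac12$ then shows that
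\begin{equation*}
G_+:=\bar C_t-C_t^++\tfrac12\geq0,\qquad G_-:=C_t^--\bar C_t+\tfrac12\geq0.
\end{equation*}
Since $2G_0=G_+-G_-$ and $(a^\pm)^2=(b^\pm)^2$, formula \eqref{area} yields
\begin{equation*}
\int_{-1}^1|G_0|\leq\frac12\int_{-1}^1(1+C_t^--C_t^+)=1-e^{-t}.
\end{equation*}
Adding the three contributions and using \eqref{dictionary} proves the second inequality in \eqref{second}. The first one follows from \eqref{distances} and $|T_n'|\leq n^2$.

To prove \eqref{threehalves}, we use that any measurable $G$ with $|G|\leq M$, $M>0$, satisfies
\begin{equation}\label{bathtub}
\Big(\int_0^\pi|G(\cos\phi)|\,d\phi\Big)^2\leq\frac{\pi^2}{2}M\int_{-1}^1|G|.
\end{equation}
Indeed, write the integral on the left as $2M\delta$ with $\delta\leq\pi/2$. For a given $\delta$, the integral $\int_0^\pi|G(\cos\phi)|\sin\phi\,d\phi$ is smallest when $|G(\cos\phi)|=M$ on $[0,\delta]\cup[\pi-\delta,\pi]$. It is thus at least $2M(1-\cos\delta)\geq8M\delta^2/\pi^2$, which is \eqref{bathtub}.

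Now $|G_1-G_2|\leq N\gamma$ and $\int|G_1-G_2|\leq2N\gamma^2(1-e^{-t})$. Applying \eqref{bathtub} to $G_1-G_2$ and to $G_0$, we obtain from \eqref{distances}
\begin{equation*}
Nd_W(\mu_t,\omega_t)\leq\pi\sqrt{1-e^{-t}}\,\Big(N\gamma^{3/2}+\frac{1}{\sqrt2}\Big).\qedhere
\end{equation*}
\end{proof}

\begin{cor}\label{free}
Let $R,S$ be self-adjoint symmetries of traces $\alpha,\beta$ in a tracial $W^{\star}$-probability space, and let $(U_t)_{t\geq0}$ be a free unitary Brownian motion which is $\star$-free from $\{R,S\}$. Let $\mu_t,\omega_t$ be the spectral measures of $RU_tSU_t^{\star}$ and $RSU_{2t}$. For $t>0$, we have $d_K(\mu_t,\omega_t)=\gamma$, and \eqref{twosided}, \eqref{second}, \eqref{threehalves} hold with $1/N$ replaced by $0$. If $\alpha=\beta$, then
\begin{equation*}
D_t\geq0,\qquad \int_{-1}^1D_t=\alpha^2(1-e^{-t}).
\end{equation*}
\end{cor}

\begin{proof}
By \cite{Hal}, the joint distribution of $(R,S)$ is an average of normalized traces of representations of dimension one or two. It is therefore the limit of the joint distributions of pairs of $N\times N$ symmetries. By \cite{Bia} and asymptotic freeness, the corresponding mean spectral measures converge weakly to $\mu_t$ and $\omega_t$. The functions $D_t$ then converge boundedly outside a countable set, and all the upper bounds pass to the limit.

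The points $\pm1$ being closed sets, $\mu_t$ keeps an atom of mass at least $\gamma$. The measure $\omega_t$ is absolutely continuous for $t>0$ (\cite{Zho}), so $d_K=\gamma$. Finally, \eqref{area} and \eqref{dictionary} give $\int D_t=\alpha\beta(1-e^{-t})$ at every size, and $D_t\geq0$ follows from \eqref{twosided} when $\alpha=\beta$.
\end{proof}

\begin{rem}\label{slope}
For even $n$, Theorem 1.1 of \cite{DH} states that
\begin{equation*}
F_n'(t)=-nF_n(t)-n\sum_{p=1}^{n-1}\E[\tr(A_t^p)\tr(A_t^{n-p})]+\frac{n^2}{2}(\alpha^2+\beta^2).
\end{equation*}
The function $t\mapsto\nu_n(2t)$ satisfies the same equation with $W_t$ in place of $A_t$ and without the last term (\cite{Lev}). Since $A_0=W_0$,
\begin{equation}\label{derivative}
\lim_{t\to0}\frac{F_n(t)-\nu_n(2t)}{n^2(1-e^{-t})}=\frac{\alpha^2+\beta^2}{2}.
\end{equation}
Taking $N$ large shows that the coefficient $1/2$ in \eqref{second} is optimal.

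The corollary in Section 4 of the June 2019 version of \cite{DH} writes $F_n(t)-\nu_n(2t)$ as an integral of covariances over $[0,t]$, assuming only $\alpha=0$. That integral is $o(t)$ as $t\to0$, so \eqref{derivative} shows that $\beta=0$ must be assumed as well.
\end{rem}

\section{Two examples and the proof of Theorem \ref{lower}}

\subsection{An isolated atom}
Choose $0\leq a\leq N$ with $N-a=2m$ even and $a/N\to g$, and take
\begin{equation*}
R=I_a\oplus I_m\oplus(-I_m),\qquad S=I_a\oplus(-I_m)\oplus I_m.
\end{equation*}
Then $\alpha=\beta=a/N$, and the spectral measure of $RS$ tends to $g\delta_1+(1-g)\delta_{-1}$. The process $A_t$ keeps the atom at $1$. We show that $W_t$ spreads it over an arc of length at least of order $\sqrt{gt}$.

\begin{proof}[Proof of Theorem \ref{lower} (1)]
Let $\omega_t^\infty$ be the weak limit of $\omega_t$, and let $H_t(z):=\int\frac{\zeta+z}{\zeta-z}\,\omega_t^\infty(d\zeta)$. Free multiplicative convolution with the law of the free unitary Brownian motion at time $2t$ is described by (\cite{Bia,Zho})
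\begin{equation*}
H_t(z)=H_0\big(ze^{-tH_t(z)}\big),\quad |z|<1.
\end{equation*}
Put $\eta:=\sqrt{gt}/5$ and $h:=H_t(e^{-\eta})$, which is real and positive by symmetry. With $v:=\eta+th$, and using $\coth x\leq x^{-1}+x$, $\tanh x\leq x$ and $t\leq1$, we get
\begin{equation*}
h=g\coth\frac v2+(1-g)\tanh\frac v2\leq\frac{2g}{v}+\frac v2\leq\frac{2g}{th}+\frac{\eta+h}{2}.
\end{equation*}
Thus $h\leq4g/(th)+\eta$, whence $h\leq2\sqrt{g/t}+\eta$.

On the other hand, $h$ is the integral against $\omega_t^\infty$ of the Poisson kernel $\sinh\eta/(\cosh\eta-\cos\phi)$. For $|\phi|\leq\eta$ we have $1-\cos\phi\leq\cosh\eta-1$, so this kernel is at least $\frac12\coth(\eta/2)\geq1/\eta$. Consequently
\begin{equation*}
\omega_t^\infty(|\phi|\leq\eta)\leq\eta h\leq\frac{2g}{5}+\frac{g}{25}\leq\frac g2.
\end{equation*}
The $1$-Lipschitz function $f(e^{i\phi})=(\eta-|\phi|)^+$ satisfies $\int f\,d\mu_t\geq\eta a/N$ and $\int f\,d\omega_t^\infty\leq\eta g/2$. Hence $\liminf d_W(\mu_t,\omega_t)\geq\eta g/2=g^{3/2}\sqrt t/10$.
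\end{proof}

\subsection{Traceless symmetries in random position}
Let $N=2m$, $R=I_m\oplus(-I_m)$ and $S=VRV^{\star}$, where $V$ is Haar distributed and independent of $U$. Denote by $\bar\mu$ and $\bar\omega$ the averages of $\mu_t$ and $\omega_t$ over $V$, and by $\bar F_n$ and $\bar\nu_n$ their moments. It suffices to prove the two lower bounds for these averages. The measure $\bar\mu$ is depleted near $\pm1$ on the scale $1/N$, and the next lemma shows that $\bar\omega$ is not.

\begin{lem}\label{flat}
For each $t>0$ there is $c_0(t)<\infty$ such that $N\sum_{n\geq1}|\bar\nu_n|\leq c_0(t)$ for all even $N$.
\end{lem}

\begin{proof}
Recall that $\Tr(M^n)=\sum_{0\leq k<\min(n,N)}(-1)^ks_{(n-k,1^k)}(M)$, where $s_\lambda$ is the Schur function. For $\lambda=(n-k,1^k)$, Schur's lemma and \eqref{character} give
\begin{equation*}
\E s_\lambda(RVRV^{\star}U_{2t})=e^{-tn(N+n-2k-1)/N}\,\frac{s_\lambda(R)^2}{s_\lambda(I_N)}.
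\end{equation*}
We claim that the last ratio is at most $1$. The series $\Phi_M(u,v):=\sum_{i,k\geq0}s_{(i+1,1^k)}(M)u^iv^k$ satisfies (\cite[Chapter I, \S3]{Mac})
\begin{equation*}
1+(u+v)\Phi_M(u,v)=\frac{\det(I+vM)}{\det(I-uM)}.
\end{equation*}
Therefore
\begin{equation*}
\Phi_R(u,v)=(u-v)\Phi_{I_m}(u^2,-v^2),\qquad \Phi_{I_N}=2\Phi_{I_m}+(u+v)\Phi_{I_m}^2.
\end{equation*}
Let $e_{i,k}\geq0$ be the coefficients of $\Phi_{I_m}$. The only monomials occurring in $\Phi_R$ are $u^{2i+1}v^{2k}$ and $u^{2i}v^{2k+1}$, with coefficients $\pm e_{i,k}$. Their coefficients in $\Phi_{I_N}$ are at least $e_{i,k}^2$, which proves the claim.

Write $k=\min(n,N)-1-l$ with $l\geq0$, so that $N+n-2k-1=|N-n|+1+2l$. Separating $n\leq N/2$ from $n>N/2$, we obtain
\begin{equation*}
N\sum_{n\geq1}|\bar\nu_n|\leq\sum_{n\geq1}ne^{-tn/2}+\sum_{j\in\mathbb{Z}}\sum_{l\geq0}e^{-t(|j|+2l)/2}=:c_0(t).\qedhere
\end{equation*}
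\end{proof}

\begin{proof}[Proof of Theorem \ref{lower} (2)]
Since $U_tV$ is Haar distributed, the eigenvalues of the compression $Y_t$ in Lemma \ref{lemA} form the Jacobi unitary ensemble with density proportional to $\Delta^2$ on $[-1,1]^m$ (\cite{Col}). The image of $N\bar\mu$ under $\re$ thus has density
\begin{equation}\label{legendre}
\sum_{k=0}^{m-1}(2k+1)P_k(x)^2\leq m^2,
\end{equation}
where the $P_k$ are the Legendre polynomials. It follows that $N\bar\mu(|\phi|<\theta)\leq N^2\theta^2/8$ for $0<\theta<\pi$. By Lemma \ref{flat}, the density of $N\bar\omega$ in $\phi$ is at least $(N-2c_0(t))/(2\pi)$. Choosing $\theta=4/(\pi N)$ gives
\begin{equation*}
N(\bar\omega-\bar\mu)(|\phi|<\theta)\geq\frac{4}{\pi^2}-\frac{8c_0(t)}{\pi^2N}-\frac{2}{\pi^2},
\end{equation*}
which is the first bound.

For the second one, set $w_k:=4^{-k}\binom{2k}{k}$ and recall that
\begin{equation*}
P_k(\cos\phi)=\sum_{l=0}^kw_lw_{k-l}\,e^{i(k-2l)\phi}.
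\end{equation*}
Hence $P_k(\cos\phi)^2=\sum_{|j|\leq k}c_{k,j}e^{2ij\phi}$ with $c_{k,j}=c_{k,-j}\geq0$. The sequence $(w_l)$ decreases and $\sum w_lz^l=(1-z)^{-1/2}$. So for $0\leq j\leq k$,
\begin{equation*}
c_{k,j}=\sum_{l+l'=k-j}w_lw_{l'}w_{k-l}w_{k-l'}\geq w_k^2\sum_{l+l'=k-j}w_lw_{l'}=w_k^2.
\end{equation*}
Moreover $(2k+1)w_k^2\geq2/\pi$ by Wallis' formula, and $\int_0^\pi\cos(2l\phi)\sin\phi\,d\phi=-2/(4l^2-1)$. Integrating $T_{2m}$ against \eqref{legendre}, we find
\begin{equation*}
-N\bar F_N=\sum_{k=0}^{m-1}(2k+1)\sum_{|j|\leq k}\frac{2c_{k,j}}{4(m-j)^2-1}
\geq\frac4\pi\sum_{0\leq j\leq k<m}\frac{1}{4(m-j)^2-1}
=\frac4\pi\sum_{l=1}^m\frac{l}{4l^2-1}.
\end{equation*}
The last expression is at least $\frac1\pi\log m$. Since $N|\bar\nu_N|\leq c_0(t)$ by Lemma \ref{flat}, we conclude that $N|\bar F_N-\bar\nu_N|\geq\frac1\pi\log(N/2)-c_0(t)$. Both bounds hold with $c(t)=c_0(t)+1$.
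\end{proof}

\end{document}
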